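# Circular regression with errors in variables when deconvolution is impossible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a circular regression function from a noisy circular or linear predictor when neither error distribution is known and there are no auxiliary data. The regression error is independent of the predictor and ordinary smooth of order $\alpha$. The regression function is generic, has a turning point, and has smoothness $\beta\ge 2\lceil\alpha\rceil+13$. We show that a fixed finite number of harmonics of the observed predictor determine the model. Away from the turning points, an adaptive estimator has squared uniform risk of order $(\log n/n)^{2\beta/(2\beta+2\alpha+1)}$. The measurement error may be normal, in which case deconvolution gives logarithmic rates, or band-limited, in which case deconvolution is impossible. With normal or von Mises error, the predictor may also be rounded to a fixed, large enough number of compass points. For smooth measurement errors the rate is minimax, even among estimators that know both error laws. Without the turning point, or with a normal regression error, no polynomial rate is attainable in general.

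## 1 Introduction

We study the estimation of a function $m$ from $n$ independent copies $(Z_1,\Theta_1),\dots,(Z_n,\Theta_n)$ of
$$
\Theta=m(X)+\zeta\pmod{2\pi},\qquad Z=X+\varepsilon . \tag{1}
$$
The variables $X,\zeta,\varepsilon$ are independent and unobserved. The response lies on the circle $\mathbb S^1$. The predictor $X$ has an unknown density $f$ on $\Omega$, which is either $\mathbb S^1$ (circular predictor) or $[0,1]$ (linear predictor).

Such data arise with wind directions, animal headings and times of day. Existing nonparametric methods correct for a known law of $\varepsilon$; see Di Marzio, Fensore and Taylor [5], Woolsey and Huang [18], and Nguyen and Pham Ngoc [11]. The last paper is our starting point. It gives adaptive deconvolution estimators, with polynomial rates when $\varepsilon$ is ordinary smooth and logarithmic rates when it is supersmooth. These are the rates of Fan and Truong [7] for a real response.

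Deconvolution has three limitations here. It requires the law of $\varepsilon$. It is logarithmic for the two standard circular laws, the wrapped normal and the von Mises. It also requires every Fourier coefficient of $\varepsilon$ to be nonzero. The last point is particularly serious on the circle, where the spectrum is discrete and a single zero erases a coefficient of the function being deconvolved. Recording $Z$ on a compass rose is worse still, since only finitely many linear functionals of that function survive.

On the line, the first limitation has been studied before. Schennach and Hu [14] identify the regression function with both error laws unknown. Gassiat, Le Corff and Lehéricy [8] give a general identification theorem. Capitao-Miniconi, Gassiat and Lehéricy [3] use it to estimate the support of the signal, here the graph of $m$, at a logarithmic rate. When the support is a sphere, its radius can be estimated almost parametrically [2]. These arguments work with characteristic functions on a continuum of frequencies, which circular data do not provide. Independence of the regression error has also been used to identify monotone regressions under nonclassical errors [4, 9]. For a continuous predictor recorded in intervals, the standard results are bounds rather than point identification [10].

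We show that all three limitations disappear when $m$ has a turning point and $\zeta$ is ordinary smooth.

1. There is an integer $D$, depending neither on $n$ nor on the law of $\varepsilon$, such that the whole model is identified once the first $D$ Fourier coefficients of $\varepsilon$ are nonzero (Theorem 3.2).
2. One estimator, which knows neither error law nor the smoothness of $m$, attains the rate $(\log n/n)^{2\beta/(2\beta+2\alpha+1)}$ (Theorem 3.3). The exponent involves the smoothness $\alpha$ of the *regression* error, and not that of the measurement error.
3. The same rate holds when $\varepsilon$ is wrapped normal or von Mises with unknown concentration and $Z$ is rounded to a fixed, large enough number of directions (Theorem 3.4).
4. The rate is minimax for smooth measurement errors (Theorem 3.5). The turning point and the ordinary smoothness of $\zeta$ cannot be dropped, and $D$ must be at least the number of branches of $m$ (Theorem 3.6).

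This does not contradict the lower bounds of [7], whose classes impose no nondegeneracy on $m$. Our results have a price. Unlike [11], we use the independence of $\zeta$ and $X$, and we need a high degree of smoothness. The integer $D$ comes from a compactness argument and is not explicit. The estimator is a theoretical one, and we report no numerical experiments.

Several ingredients are classical. Polynomials vanishing on the support of a measure go back to Prony and Carathéodory; see [13], and [12] for curves. Lemma 5.2 is an elementary case of Malgrange's preparation theorem. Deducing stability from a linearized problem, possibly with finitely many measurements, is a familiar scheme in inverse problems [15, 1]. Selecting the simplest model compatible with the data is in the spirit of [6].

Section 2 sets out the assumptions and the strategy. Sections 3 and 4 treat circular and linear predictors. Section 5 contains the proofs.

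*Notations.* We identify $\mathbb S^1$ with $\mathbb R/2\pi\mathbb Z$ and use the loss $d_c(\theta,\theta')=1-\cos(\theta-\theta')$. We write $\langle k\rangle=1+|k|$ and
$$a_k=\mathbb E e^{\mathrm ik\zeta},\qquad b_l=\mathbb Ee^{\mathrm il\varepsilon}.$$
A sequence $A$ is *normalized* if $A_0=1$, $A_{-k}=\overline{A_k}$ and $A_1\ge0$. Positive constants $c,C$ may change from line to line.

## 2 Regression with a circular response and unknown errors

By independence, the trigonometric moments of the data factorize:
$$
c_{kl}:=\mathbb Ee^{\mathrm i(k\Theta+lZ)}=a_kb_l\,\mu_{kl},\qquad \mu_{kl}=\int_\Omega e^{\mathrm i(km(x)+lx)}f(x)\,dx. \tag{2}
$$

**Definition 2.1.** Let $\beta\ge13$ be an integer and $R\ge 10$. The class $\mathcal M(\beta,R)$ consists of the pairs $(m,f)$, with $m:\Omega\to\mathbb S^1$ and $f$ a density on $\Omega$, that satisfy the following conditions.

* **(M1)** $\|m^{(j)}\|_\infty\le R$ for $1\le j\le\beta$, $\|f^{(j)}\|_\infty\le R$ for $0\le j\le3$, and $f\ge1/R$. The highest derivatives are weak derivatives.
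* **(M2)** $|m'|+|m''|\ge1/R$, and $m$ has at least one critical point. If $\Omega=[0,1]$, then also $|m'(0)|,|m'(1)|\ge1/R$.
* **(M3)** If $x_1,\dots,x_J$ are the critical points, the critical values $u_j=m(x_j)$ are at mutual distance at least $1/R$, and $|\sum_je^{\mathrm iu_j}|\ge1/R$.

Thus the turning points are nondegenerate, and their values are distinct and have a mean direction. These properties hold on an open dense subset of the smooth non-monotone functions. A map of the circle with winding number zero always has critical points. The index $\beta$ concerns $m$ alone, since only three derivatives of $f$ are required.

**Assumption 2.2.** Both errors have mean direction zero: $a_1>0$ and $b_1>0$.

Some centering is unavoidable, because rotations of the errors can be absorbed into $m$.

**Assumption 2.3.** The error $\zeta$ has a density bounded by $R$, and $|a_k|\ge R^{-1}\langle k\rangle^{-\alpha}$ for all $k$.

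The wrapped Laplace law satisfies this with $\alpha=2$.

The strategy is as follows. The circular-predictor estimator of [11] uses (2) with $k=\pm1$ and more and more values of $l$. We use boundedly many $l$ and more and more $k$. Given $m(X)=u$, the predictor takes finitely many values, and finitely many harmonics locate them. What remains is a deconvolution in $u$ by the unknown law of $\zeta$. A turning point makes this possible. It creates an inverse square root singularity in the law of $m(X)$, which has a known shape and is visible at all high frequencies $k$. This singularity calibrates the coefficients $a_k$, and also the finitely many $b_l$ that we need.

## 3 Circular predictor

In this section $\Omega=\mathbb S^1$.

### 3.1 Stability and identifiability

For $\alpha\ge0$ put $\beta_0=2\lceil\alpha\rceil+13$. The next result compares two models. In applications, $A$ and $B$ are ratios of the Fourier coefficients of their errors.

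**Proposition 3.1.** *There is an integer $D=D(\alpha,R)$ such that, for every $M\ge1$, the following holds with a constant $C=C(\alpha,R,M)$. Let $(m,f)$ and $(\tilde m,\tilde f)$ belong to $\mathcal M(\beta_0,R)$. Let $(A_k)_{k\in\mathbb Z}$ and $(B_l)_{|l|\le D}$ be normalized, with $|A_k|\le M\langle k\rangle^\alpha$ and $|B_l|\le M$. Put*
$$
E_{kl}=\tilde\mu_{kl}-A_kB_l\mu_{kl},\qquad \xi=\sup_{k\in\mathbb Z,\ |l|\le D}\langle k\rangle^{-\alpha}|E_{kl}|.
$$
*Then, for all $k$ and all $|l|\le D$,*
$$
|A_k-1|\le C\xi\langle k\rangle^{\alpha+5/2},\qquad |B_l-1|\le C\xi,\qquad \int_\Omega d_c(\tilde m,m)\,dx\le C\xi. \tag{3}
$$

This is proved in Section 5.2. Its first consequence does not need Assumption 2.3, so it also covers von Mises regression errors.

**Theorem 3.2.** *Consider two models (1), with pairs in $\mathcal M(13,R)$ and errors satisfying Assumption 2.2, that give the same law of $(Z,\Theta)$. Suppose that in one of them $a_k\ne0$ for all $k$ and $b_l\neq0$ for $|l|\le D(0,R)$. Then the two models have the same $m$, the same $f$, and the same error laws modulo $2\pi$.*

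Section 5.3 contains the proof.

### 3.2 Adaptive estimation

Let
$$\bar c_{kl}=\frac1n\sum_{j=1}^ne^{\mathrm i(k\Theta_j+lZ_j)},\qquad \eta=20\sqrt{R\log n/n}.$$
A *candidate of order* $\beta'$ consists of a pair $(m^\circ,f^\circ)\in\mathcal M(\beta',R)$ and normalized sequences $(a^\circ_k)_{|k|\le n}$, $(b_l^\circ)_{|l|\le n}$ with $0<|a^\circ_k|\le1$ and $|b^\circ_l|\le1$. Let $c^\circ_{kl}$ be its moments, computed from (2). The candidate is *compatible* if
$$
|\bar c_{kl}-c^\circ_{kl}|<\eta\qquad(|k|,|l|\le n), \tag{4}
$$
$$
\sup_{v\in\mathbb S^1}\Big|\sum_{k=0}^K\frac{\bar c_{kl}-c^\circ_{kl}}{a^\circ_k}e^{-\mathrm ikv}\Big|<\eta\Big(\sum_{k=0}^K|a_k^\circ|^{-2}\Big)^{1/2}\qquad(0\le K\le\sqrt n,\ |l|\le n). \tag{5}
$$
The estimator $(\hat m,\hat f,\hat a,\hat b)$ is a compatible candidate of the largest possible order $\beta'\in\{13,\dots,n\}$. If there is none, it is a fixed candidate. Compatibility is an open condition, so a measurable choice is the first compatible element of a fixed countable dense set of candidates of that order. The procedure depends only on $R$.

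### 3.3 Rates of convergence for $m$

For $\delta>0$, let $\Omega_\delta(m)=\{x:|m'(x)|\ge\delta\}$ and
$$
\mathcal R_\delta(\hat m,m)=\mathbb E\sup_{x\in\Omega_\delta(m)}d_c(\hat m(x),m(x)).
$$

**Theorem 3.3.** *Let $\beta\ge2\lceil\alpha\rceil+13$, $D=D(\alpha,R)$ and $\delta,\underline b>0$. Suppose that $(m,f)\in\mathcal M(\beta,R)$, that Assumptions 2.2 and 2.3 hold, and that*
$$|b_l|\ge\underline b\quad\text{for } |l|\le D .$$
*Then, for $n\ge13$,*
$$
\mathcal R_\delta(\hat m,m)\le C\Big(\frac{\log n}n\Big)^{\frac{2\beta}{2\beta+2\alpha+1}}. \tag{6}
$$
*Moreover,*
$$
\mathbb E\int_\Omega d_c(\hat m,m)\,dx\le C\sqrt{\frac{\log n}n},\qquad \mathbb E\big(|\hat a_1-a_1|^2+|\hat b_1-b_1|^2\big)\le C\,\frac{\log n}n. \tag{7}
$$
*The constant $C$ depends only on $\alpha,\beta,R,\delta,\underline b$.*

The proof is in Section 5.4.

**Remark.** Nothing is assumed about $b_l$ for $|l|>D$. The theorem covers wrapped normal and von Mises errors. For integers $L>D$, it also covers the uniform law on $[-\pi/L,\pi/L]$ and the density proportional to $(1+\cos x)^L$. The latter has $b_l=0$ for all $|l|>L$. The first bound in (7) includes the turning points; we do not claim that it is sharp. The second shows that both noise levels are estimated at a nearly parametric rate.

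### 3.4 Rounded covariates

Suppose now that $\varepsilon$ is wrapped normal or von Mises. The family is known, but the parameter $\rho=b_1$ is only known to lie in a compact interval $\mathcal T\subset(0,1)$. We write $b_l(\rho)$ for the coefficients. Instead of $Z$, we observe the nearest multiple $[Z]$ of $2\pi/Q$.

The function $z\mapsto e^{\mathrm il[z]}$ has Fourier series $\sum_{j\equiv l\,(Q)}s_je^{\mathrm ijz}$, where $s_j=\sin(\pi j/Q)/(\pi j/Q)$ and $s_0=1$. Hence (2) becomes
$$
c_{kl}=\mathbb Ee^{\mathrm i(k\Theta+l[Z])}=a_k\sum_{j\equiv l\ (Q)}s_j\,b_j(\rho)\,\mu_{kj}. \tag{8}
$$
We define the estimator as in Section 3.2, with $[Z]$ in place of $Z$, with (8) in place of (2), and with $b^\circ=b(\rho^\circ)$ for some $\rho^\circ\in\mathcal T$.

**Theorem 3.4.** *There is $Q_0=Q_0(\alpha,R,\mathcal T)$ with the following property. Let $Q\ge Q_0$, $\beta\ge2\lceil\alpha\rceil+13$ and $(m,f)\in\mathcal M(\beta,R)$, and let Assumptions 2.2 and 2.3 hold. Then (6) and (7) hold, with $C$ depending only on $\alpha,\beta,R,\delta,\mathcal T$.*

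The proof is in Section 5.5. The number of directions does not grow with $n$. The measurement error is essential here: if $\varepsilon=0$, one can reparametrize $X$ inside a sector without changing the law of the data.

### 3.5 Lower bounds

Fix a $C^\infty$ pair $(m_0,f_0)$ satisfying (M1)–(M3) with $R/2$ in place of $R$. Let $\delta$ be small enough that $\Omega_{2\delta}(m_0)$ contains an arc. Infima below are over all estimators.

**Theorem 3.5.** *Let $\beta\ge2\lceil\alpha\rceil+13$ and let both error laws be known. Suppose that $\zeta$ has a density bounded away from zero with $|a_k|\le R\langle k\rangle^{-\alpha}$, and that $\varepsilon$ has a $C^\infty$ density. Then, for large $n$,*
$$
\inf_{\hat m}\sup_{(m,f)\in\mathcal M(\beta,R)}\mathcal R_\delta(\hat m,m)\ge c\Big(\frac{\log n}n\Big)^{\frac{2\beta}{2\beta+2\alpha+1}} .
$$

Rounding cannot add information, so this bound also matches Theorem 3.4. The next result explains the remaining hypotheses.

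**Theorem 3.6.**

1. *Suppose that $b_l=0$ for all $|l|>L$. Let $(m,f)$ be $C^\infty$ with $f>0$, and suppose that some regular value of $m$ has more than $L$ preimages. Then there are pairs $(\tilde m,\tilde f)$ arbitrarily close to $(m,f)$ in $C^\infty$, with $\tilde m\ne m$, that give the same law of $(Z,\Theta)$ with the same errors.*
2. *Let $\varepsilon$ be a known wrapped normal. Let $(m,f)$ range over the pairs satisfying (M1) for which $m$ is a diffeomorphism with $m'\ge1/2$. Let $\zeta$ range over the symmetric laws with $|a_k|=(1+k^2)^{-1}$ that satisfy Assumptions 2.2 and 2.3 with $\alpha=2$. Then the minimax value of $\mathcal R_{1/2}$ is at least $c(\log n)^{-\beta}$ for large $n$.*
3. *If $\varepsilon$ and $\zeta$ are both known wrapped normals, the minimax value of $\mathcal R_\delta$ over $\mathcal M(\beta,R)$ is at least $c(\log n)^{-2\beta}$ for large $n$.*

Both theorems are proved in Section 5.6.

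## 4 Linear predictor

Now let $\Omega=[0,1]$, with $\varepsilon$ and $Z$ real. We regard $\Omega$ as an arc of $\mathbb S^1$. Formula (2) still holds, and the estimator is unchanged. We set
$$\Omega_\delta(m)=\{x\in[\delta,1-\delta]:|m'(x)|\ge\delta\}.$$

**Theorem 4.1.** *Proposition 3.1 and Theorems 3.2 and 3.3 hold for $\Omega=[0,1]$. Theorems 3.4 and 3.5 hold for $\Omega=[0,1]$ when $\varepsilon$ is a centered normal variable on $\mathbb R$.*

Section 5 treats both choices of $\Omega$ together.

**Remark.** A real response $Y=m(X)+\zeta$ with $|m|\le1$ can be reduced modulo $2\pi$, and the last condition in (M3) is then automatic. So (6) also holds in the classical errors-in-variables model, for instance with Laplace regression error and normal measurement error of unknown variance.

## 5 Proofs

### 5.1 Preliminary results

Put $r=\lceil\alpha\rceil+4$, so that $\beta_0=2r+5$. We write $\omega=(m,f)$ and give $\mathcal M=\mathcal M(\beta_0,R)$ the topology of $C^{2r+4}\times C^0$. This space is compact, by the Arzelà–Ascoli theorem and the persistence of nondegenerate critical points. Uniformly on $\mathcal M$, the critical points are separated from each other and from $\partial\Omega$, and $|m'(x)|\ge c\min_j|x-x_j|$.

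Let $U=\{u_1,\dots,u_J\}$. By (M3),
$$U+t\subset U\quad\Longrightarrow\quad t=0, \tag{9}$$
because the inclusion forces $U+t=U$, and hence $(e^{\mathrm it}-1)\sum_je^{\mathrm iu_j}=0$.

Let $V(x)=\prod_y(e^{\mathrm ix}-e^{\mathrm iy})$, where $y$ runs over the critical points of $m$ and the points of $\partial\Omega$. Let $\Lambda_j$ be the polynomial in $e^{\mathrm ix}$ of degree $J-1$ that equals $1$ at $x_j$ and $0$ at the other critical points.

Let $\mathcal P_D$ be the space of functions
$$F(x,u)=\sum_{|l|\le D}F_l(u)e^{\mathrm ilx}=\sum_{k,l}F_{kl}e^{\mathrm i(ku+lx)},\qquad F_l\in C^r(\mathbb S^1).$$
Their coefficients satisfy $|F_{kl}|\le C\|F_l\|_{C^r}\langle k\rangle^{-r}$. An array $T=(T_{kl})$ acts by $T(F)=\sum F_{kl}T_{kl}$. In particular, $\mu(F)=\int_\Omega F(x,m(x))f(x)\,dx$. We write $A\mu=(A_k\mu_{kl})$, $B\mu=(B_l\mu_{kl})$ and
$$\mu_k(\phi)=\int_\Omega\phi\, e^{\mathrm ikm}f\,dx.$$

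We shall use the following fact. If a finite sum $\sum_tc_te^{\mathrm ikt}$, with distinct $t\in\mathbb S^1$, tends to zero as $k\to+\infty$, then every $c_t$ vanishes. This follows by averaging against $e^{-\mathrm ikt}$.

**Lemma 5.1.** *The following hold uniformly on $\mathcal M$.*

1. *For $k\ne0$, with $\pm$ the sign of $k$, there are numbers $\gamma_j^\pm$ with $c\le|\gamma_j^\pm|\le C$ such that*
$$\mu_k(\phi)=|k|^{-1/2}\sum_j\gamma_j^\pm\phi(x_j)e^{\mathrm iku_j}+O\big(\|\phi\|_{C^1}|k|^{-3/4}\big).$$
2. $|\mu_k(V^6\phi)|\le C\|\phi\|_{C^3}\langle k\rangle^{-3}$.
3. $|\mu_{kl}|\le C\langle l\rangle\langle k\rangle^{-1/2}$*. There is $D_1\ge J$ such that $\max_{|l|\le D_1}|\mu_{kl}|\ge c\langle k\rangle^{-1/2}$ for all $k$.*
4. *For each $l$ there are $k_l$ and $c_l>0$ such that $\max_{|k|\le k_l}|\mu_{kl}|\ge c_l$.*

*Proof.* (1) Take smooth cutoffs $\theta_j$ with small disjoint supports, equal to one near $x_j$. The stationary phase formula gives
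$$\int\theta_je^{\mathrm ikm}=\Big(\frac{2\pi}{|km''(x_j)|}\Big)^{1/2}e^{\mathrm iku_j+\mathrm i\frac\pi4\operatorname{sgn}(km''(x_j))}+O(|k|^{-1}).$$
The remaining amplitude $\phi f-\sum_j(\phi f)(x_j)\theta_j$ is Lipschitz and vanishes at the critical points. The points within $|k|^{-1/2}$ of a critical point contribute $O(\|\phi\|_{C^1}/|k|)$. One integration by parts bounds the rest by $O(\|\phi\|_{C^1}\log\langle k\rangle/|k|)$.

(2) The function $V/m'$ is bounded in $C^3$. Hence $V^6\phi f=(m')^6\phi_0$, where $\phi_0$ has three bounded derivatives. Integrate by parts three times. Each application of $\psi\mapsto(\psi/m')'$ lowers the power of $m'$ by two. There are no boundary terms, because of the factor $V^6$.

(3) The upper bound follows from (1). For large $|k|$, apply (1) to $\Lambda_1$ to get the lower bound. For each remaining $k$, the function $fe^{\mathrm ikm}\mathbf 1_\Omega$ has a nonzero Fourier coefficient. Compactness of $\mathcal M$ makes this uniform.

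(4) By (1), $\sqrt k\,\mu_{kl}$ differs by $o(1)$ from a nonzero exponential sum. So it is nonzero for some $k$, and compactness again gives uniformity. ∎

The function $g_m(x,u)=e^{\mathrm i(u-m(x))}-1$ vanishes exactly on the graph of $m$. The next lemma replaces it by a polynomial in $e^{\mathrm ix}$.

When $\Omega=[0,1]$ and a base point $\omega_0=(m_0,f_0)$ is fixed, we first extend $m_0$ to a $C^{2r+4}$ map of the whole circle, with nondegenerate critical points and distinct critical values. A nearby $m$ is extended by applying a bounded linear extension operator to $m-m_0$. The symbols $x_j,u_j,U,V$ still refer to $\Omega$ only.

**Lemma 5.2.** *Let $\omega_0\in\mathcal M$. There are a neighbourhood $\mathcal N$ of $\omega_0$ and a finite cover of $\mathbb S^1$ by open arcs $I_\iota$ with the following property. For $\omega\in\mathcal N$ there are monic polynomials $S_\iota(x,u)$ in $e^{\mathrm ix}$, of degrees independent of $\omega$, such that*
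$$S_\iota=\sigma_\iota\,g_m\quad\text{on }\mathbb S^1\times\bar I_\iota,\qquad|\sigma_\iota|\ge c.$$
*The functions $S_\iota$ and $\sigma_\iota$ are bounded in $C^r$ and depend continuously on $m$ in that norm. For $\omega=\omega_0$ we have $u_1\in I_1$, and all roots of $S_1(\cdot,u_1)$ lie on the unit circle and have multiplicity at most two.*

*Proof.* Fix a level $u_0$. To each point of the finite set $m_0^{-1}(u_0)$ we attach a factor, defined for $u$ near $u_0$ and $m$ near $m_0$.

At a noncritical point the factor is $e^{\mathrm ix}-e^{\mathrm iy(u)}$, where $y$ is the local inverse of $m$.

Near a critical point of $m_0$, the function $m$ has a single critical point $x_*$, and $m(x)=m(x_*)\pm t(x)^2$ with
$$t(x)=(x-x_*)\Big|\int_0^1(1-\tau)\,m''(x_*+\tau(x-x_*))\,d\tau\Big|^{1/2}.$$
This is a local diffeomorphism of class $C^{2r+2}$ that depends continuously on $m$. Let $y$ be its inverse. The coefficients of
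$$(e^{\mathrm ix}-e^{\mathrm iy(t)})(e^{\mathrm ix}-e^{\mathrm iy(-t)})$$
are even in $t$. By Whitney's theorem [17], an even $C^{2q}$ function can be written $\phi_0(t^2)$ with $\phi_0\in C^q$. The map to $\phi_0$ is linear, and it is bounded by the closed graph theorem. Extend each $\phi_0$ to negative arguments by a bounded linear operator, and replace $t^2$ by $\pm(u-m(x_*))$. This gives a quadratic factor with $C^{r+1}$ coefficients.

Let $S$ be the product of the factors. For a small arc $I\ni u_0$ and $m$ near $m_0$, every $x$ with $m(x)\in I$ is close to $m_0^{-1}(u_0)$. So $S$ vanishes on the graph of $m$ in $\mathbb S^1\times I$. Near the graph,
$$S(x,u)=(u-m(x))\int_0^1\partial_uS\big(x,m(x)+\tau(u-m(x))\big)\,d\tau.$$
After shrinking $I$, it follows that $\sigma=S/g_m$ is $C^r$ and depends continuously on $m$.

For $m=m_0$, the functions $S(\cdot,u_0)$ and $g_m(\cdot,u_0)$ have the same zeros with the same multiplicities. Hence $\sigma(\cdot,u_0)$ has no zero. Shrinking $I$ and the neighbourhood gives $|\sigma|\ge c$. Finally, take a finite subcover that includes the arc built at $u_0=u_1$. ∎

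By compactness of $\mathcal M$, there are $N$ and $\ell>0$ with the following property.

> **(P)** For every $\omega\in\mathcal M$ and every arc $I$ of length $\ell$, there is a monic polynomial $S$ in $e^{\mathrm ix}$ of degree at most $N$, with coefficients uniformly bounded in $C^r(I)$. On the part of the graph in $\Omega\times I$, it satisfies $S=0$ and $|\partial_xS|\ge c|m'|$.

For a sequence $A$, write $d_k=A_{k+2}-2A_{k+1}+A_k$. Call $w=(w_k)$ a *weight* if $0<w_{k+j}\le\langle j\rangle^{\alpha+1/2}w_k$ for all $j,k$, and put $\|d\|_w=\sup_k|d_k|/w_k$. The next lemma shows how a turning point reveals $d$.

**Lemma 5.3.** *Let $\|d\|_w<\infty$. Let $F=\chi g_m^2\in\mathcal P_D$ with $\chi\in C^r$. Suppose that $\chi(x_1,\cdot)$ is a constant $\theta$ and that $\chi(x_j,\cdot)=0$ for $j\ge2$. Then, for $k\ne0$,*
$$
\Big||k|^{1/2}(A\mu)(e^{\mathrm iku}F)-\theta\gamma_1^\pm e^{\mathrm iku_1}d_k\Big|\le C\|\chi\|_{C^r}|k|^{-1/4}w_k\|d\|_w .
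$$

*Proof.* Write $\chi=\sum_q\chi_q(x)e^{\mathrm iqu}$ and expand $g_m^2$. This gives
$$(A\mu)(e^{\mathrm iku}F)=\sum_qd_{k+q}\,\mu_{k+q}(\chi_q).$$
The rearrangement is justified because $A_k=O(\langle k\rangle^{\alpha+5/2})$ and $r>\alpha+7/2$.

Every $\chi_q$ vanishes at every critical point, except that $\chi_0(x_1)=\theta$. Also $\|\chi_q\|_{C^1}\le C\|\chi\|_{C^r}\langle q\rangle^{1-r}$. Lemma 5.1(1) therefore gives the main term $\theta\gamma_1^\pm|k|^{-1/2}e^{\mathrm iku_1}d_k$. The error is at most $C\|\chi\|_{C^r}\|d\|_w$ times
$$\sum_qw_{k+q}\langle k+q\rangle^{-3/4}\langle q\rangle^{1-r}\le w_k\langle k\rangle^{-3/4}\sum_q\langle q\rangle^{\alpha+9/4-r}.$$
The last series converges. ∎

In the setting of Lemma 5.2, fix a smooth partition of unity $(\psi_\iota)$ subordinate to $(I_\iota)$, and put
$$W(x,u)=\Lambda_1(x)\sum_\iota\psi_\iota(u)\frac{S_\iota(x,u)^2}{\sigma_\iota(x_1,u)^2}.$$
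Lemma 5.3 applies to $W$ with $\theta=1$. For large $|k|$, its error term can be absorbed. Hence there are $K_0$ and $C$, the same for all $\omega\in\mathcal N$ and all weights, such that
$$
\|d\|_w\le\max_{|k|\le K_0}\frac{|d_k|}{w_k}+C\sup_k\frac{\langle k\rangle^{1/2}|(A\mu)(e^{\mathrm iku}W)|}{w_k} \tag{10}
$$
whenever $\|d\|_w<\infty$.

### 5.2 Proof of Proposition 3.1

We prove uniqueness for the linearized problem, then local stability, then global stability.

**Lemma 5.4.** *Fix $\omega=\omega_0$ and the polynomials of Lemma 5.2. The following holds for all large $D$. Let $(\dot A_k)_{k\in\mathbb Z}$ have bounded second differences, and let $(\dot B_l)_{|l|\le D}$ be given. Assume that $\dot A_0=\dot B_0=0$, $\dot A_1=\dot A_{-1}$ and $\dot B_1=\dot B_{-1}$. Assume also that*
$$(\dot A\mu+\dot B\mu)\big(\psi(u)e^{\mathrm ilx}S_\iota^2\big)=0 \tag{11}$$
*for every $\iota$, every $\psi\in C^r$ with compact support in $I_\iota$, and $-D\le l\le D-2\deg S_\iota$. Then $\dot A=0$ and $\dot B=0$.*

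*Proof.* Let $\mathcal K_D$ be the linear space of solutions.

*Step 1: $\dot B$ is an exponential polynomial.* Take $F=\psi(u)e^{\mathrm ilx}V(x)S_1^2\in\mathcal P_D$, where $\psi(u_1)=1$ and $\psi(u_j)=0$ for $j\ge2$. Lemma 5.3, with $\theta=0$ and $w=1$, gives $\sqrt k\,(\dot A\mu)(e^{\mathrm iku}F)\to0$. On the other hand,
$$(\dot B\mu)(e^{\mathrm iku}F)=\mu_k(\phi),\qquad \phi(x)=\sum_{q}\dot B_{q}F_{q}(m(x))e^{\mathrm iqx},$$
and $\phi(x_j)=0$ for $j\ge2$. By (11) and Lemma 5.1(1), $\phi(x_1)=0$.

Write $V(x)S_1(x,u_1)^2=\sum_{q=0}^{q_0}\pi_qe^{\mathrm iqx}$. We have shown that
$$\sum_{q=0}^{q_0}\pi_qe^{\mathrm iqx_1}\dot B_{l+q}=0\qquad(-D\le l\le D-q_0).$$
The characteristic roots of this recurrence lie on the unit circle and have multiplicity at most five. So, for $|l|\le D$,
$$\dot B_l=\sum_{s\in\Sigma}P_s(l)e^{\mathrm ils},\qquad\deg P_s\le4, \tag{12}$$
where the finite set $\Sigma\subset\mathbb S^1$ contains $0$ and does not depend on $D$. For large $D$ this representation is unique, and we use it to extend $\dot B$ to $\mathbb Z$.

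*Step 2: reduction to all harmonics.* With this convention, the spaces $\mathcal K_D$ decrease with $D$. If $\dot B=0$ and $\dot A_k=0$ for $|k|\le K_0+2$, then (10) and (11) give $\dot A=0$. Thus $\mathcal K_D$ is finite dimensional, and the sequence of spaces is eventually constant. It suffices to treat a pair that lies in all of them.

Let $\mathsf A$ be the distribution on $\mathbb S^1$ with $\mathsf A(e^{\mathrm ikt})=\dot A_k$. Then
$$(\dot A\mu)(F)=\int_\Omega\mathsf A\big(F(x,m(x)+\cdot)\big)f(x)\,dx,$$
$$(\dot B\mu)(F)=\sum_{s\in\Sigma}\int_\Omega[P_s(-\mathrm i\partial_x)F](x+s,m(x))f(x)\,dx.$$
Since $\dot A_k=O(\langle k\rangle^2)$, both functionals are continuous on $C^4(\mathbb S^1\times\mathbb S^1)$.

For $\varphi\in C^4$ we have $\varphi g_m^2=\sum_\iota\psi_\iota\,(\varphi\sigma_\iota^{-2})\,S_\iota^2$. Approximate $\varphi\sigma_\iota^{-2}$ in $C^4$ by trigonometric polynomials on the support of $\psi_\iota$. Then (11) gives
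$$(\dot A\mu+\dot B\mu)(\varphi g_m^2)=0\qquad\text{for all }\varphi\in C^4. \tag{13}$$
Put $\Gamma_s=\{(x+s,m(x)):x\in\mathbb S^1\}$. By (13), the distribution $\dot A\mu+\dot B\mu$ is supported on $\Gamma_0$.

*Step 3: $\mathsf A$ is supported at $0$.* Suppose that $t\ne0$ lies in its support. For $x\in\Omega$, the point $(x,m(x)+t)$ lies in the support of $\dot A\mu$ but not on $\Gamma_0$. It therefore lies in the support of $\dot B\mu$. Hence, for some $s\in\Sigma$,
$$x-s\in\Omega\quad\text{and}\quad m(x-s)=m(x)+t.$$
Let $x\to x_j$ along a sequence of distinct points with a common $s$. Then $x_j-s$ is a critical point in $\Omega$ with value $u_j+t$. This holds for every $j$, so $U+t\subset U$, which contradicts (9). Consequently $\dot A_k=P(k)$ for a polynomial $P$, and $\dot B\mu$ is supported on $\Gamma_0$.

*Step 4: $P_s=0$ for $s\ne0$.* Suppose that $s\neq 0$ and that $P_s\neq0$ has degree $p$. The point $x_1$ is the only critical point at level $u_1$. So, for $s'\ne s$, the function $m(x)-m(x+s-s')$ is either nonzero at $x_1$ or has a nonzero derivative there.

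We can therefore choose $x'$ near $x_1$ such that $m'(x')\ne0$ and $(x'+s,m(x'))$ lies on no other curve $\Gamma_{s'}$, $s'\in\Sigma$. Let $\varphi\ge0$ be a narrow bump at that point. Applied to $\varphi(x,u)g_m(x-s,u)^p$, the distribution $\dot B\mu$ gives a nonzero multiple of
$$\int_\Omega\varphi(x+s,m(x))\,m'(x)^pf(x)\,dx\ne0.$$
This contradicts Step 3. So $\dot B_l=P_0(l)$.

*Step 5: conclusion.* Suppose that $p=\max(\deg P,\deg P_0)\ge2$. Let $\kappa$ and $\kappa_0$ be the coefficients of degree $p$ in $P$ and $P_0$. Applying (13) to $\varphi(x)g_m^p$ gives
$$\int_\Omega\varphi\,\big(\kappa+\kappa_0(-m')^p\big)f\,dx=0$$
for every smooth $\varphi$. So $\kappa+\kappa_0(-m')^p$ vanishes on $\Omega$. Evaluating at $x_1$ gives $\kappa=0$, and then $\kappa_0=0$, a contradiction. Thus $\dot A$ and $\dot B$ are affine, and the conditions at $0$ and $\pm1$ make them zero. ∎

**Lemma 5.5.** *For each $\omega_0\in\mathcal M$ there are an integer $D_0$, an open neighbourhood $\mathcal N_0$, and constants $\delta_0,C>0$ with the following property. Let $\omega,\tilde\omega\in\mathcal N_0$, let $A,B$ be normalized, and let $\xi>0$. Suppose that $|B_l-1|\le\delta_0$ and $|E_{kl}|\le\xi\langle k\rangle^\alpha$ for all $k$ and $|l|\le D_0$. Then (3) holds for all $k$ and $|l|\le D_0$.*

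*Proof.* Fix $D_0\ge D_1$ so large that $W\in\mathcal P_{D_0}$ and Lemma 5.4 applies. Take $\mathcal N_0\subset\mathcal N$ and $\delta_0\le1/2$. Put
$$\Delta=\int_\Omega d_c(\tilde m,m)\,dx,\qquad\lambda=\max_{|k|\le K_0+2}|A_k-1|+\max_{|l|\le D_0}|B_l-1|.$$

*Step 1: the high frequencies of $A$.* Lemma 5.1(3) gives $|A_k|\le C(1+\xi\langle k\rangle^{\alpha+1/2})$. Apply the identity
$$A\mu=\tilde\mu-E-A(B-1)\mu$$
to $e^{\mathrm iku}W$. Since $|W|\le C|g_m|^2$, the first term is $O(\Delta)$. The second is $O(\xi\langle k\rangle^\alpha)$. The third is $O(\lambda\langle k\rangle^{-1/2}+\xi\langle k\rangle^\alpha)$.

Use (10) with the weight $w_k=\lambda+(\xi+\Delta)\langle k\rangle^{\alpha+1/2}$, for which $\|d\|_w$ is finite. Then sum the second differences twice. We obtain
$$|d_k|\le Cw_k,\qquad|A_k-1|\le C\langle k\rangle^2w_k. \tag{14}$$

*Step 2: $\Delta$ is negligible.* By (14) and Lemma 5.1(3),
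$$|\tilde\mu_{kl}-\mu_{kl}|\le C(\lambda+\xi+\Delta)\langle k\rangle^{\alpha+2}\qquad(|l|\le D_0).$$
Let $\tilde S_\iota$ be the polynomials attached to $\tilde m$, and take
$$F=\sum_\iota\psi_\iota S_\iota\,\overline{(S_\iota-\tilde S_\iota)}\in\mathcal P_{D_0}.$$
Then $\mu(F)=0$, while $\tilde\mu(F)=\tilde\mu(\sum_\iota\psi_\iota|S_\iota|^2)\ge c\Delta$. Since $r>\alpha+3$, we get
$$\Delta\le C\max_\iota\|S_\iota-\tilde S_\iota\|_{C^r}\,(\lambda+\xi+\Delta).$$
By the continuity in Lemma 5.2,
$$\Delta=o(\lambda+\xi)\qquad\text{as }\omega,\tilde\omega\to\omega_0, \tag{15}$$
uniformly in $A$, $B$ and $\xi$.

*Step 3: $\lambda\le C\xi$.* If this fails for every choice of $\mathcal N_0,\delta_0,C$, there is a sequence of configurations along which
$$\omega,\tilde\omega\to\omega_0,\qquad B\to1,\qquad\xi/\lambda\to0.$$
By (15), $\Delta/\lambda\to0$. By (14), a subsequence satisfies $(A_k-1)/\lambda\to\dot A_k$ and $(B_l-1)/\lambda\to\dot B_l$. The limit is nonzero by the definition of $\lambda$. It satisfies the conditions at $0,\pm1$ of Lemma 5.4. By (14), $\dot A$ has bounded second differences.

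Let $F=\psi e^{\mathrm ilx}S_\iota^2$ be as in (11), but built from the current $m$. Since $\mu(F)=0$,
$$\sum_{k,q}F_{kq}\,\frac{A_kB_q-1}\lambda\,\mu_{kq}=\frac{\tilde\mu(F)-E(F)}\lambda=O\Big(\frac{\Delta+\xi}\lambda\Big)\to0.$$
The summands are $O(\langle k\rangle^{\alpha+2-r})$, and $(A_kB_q-1)/\lambda\to\dot A_k+\dot B_q$. Dominated convergence gives (11) at $\omega_0$. This contradicts Lemma 5.4.

Combining $\lambda\le C\xi$ with (14) and (15) proves the lemma. ∎

**Lemma 5.6.** *Let $\omega,\tilde\omega\in\mathcal M$, let $A,B$ be normalized, and let $D\ge D_1$. If $E_{kl}=0$ for all $k$ and $|l|\le D$, then $B_l=1$ for $|l|\le D$, and $|A_k|\le C$ with $C$ independent of $D$.*

*Proof.* Lemma 5.1(4), applied to $\tilde\mu$, shows that $B_l\ne0$. Lemma 5.1(3) then shows that $|A_k|$ is bounded above and below. The hypothesis is therefore symmetric in $\omega$ and $\tilde\omega$.

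Write $\Lambda_j=\sum_lv_le^{\mathrm ilx}$. Then $A_k\mu_k(\Lambda_j)=\sum_lv_lB_l^{-1}\tilde\mu_{kl}$. By Lemma 5.1(1), as $k\to+\infty$,
$$A_k=p_j(k)+o(1),$$
where $p_j$ is an exponential sum with frequencies in $\tilde U-u_j$. The sums $p_j$ all coincide, and they are nonzero.

Each of their frequencies $t$ thus satisfies $U+t\subset\tilde U$. By symmetry, $U$ and $\tilde U$ have the same cardinality, so $U+t=\tilde U$. By (9), there is only one such $t$. Hence $A_k=\kappa e^{\mathrm ikt}+o(1)$ with $\kappa\ne0$.

Label the critical points of $\tilde m$ so that $\tilde u_1=u_1+t$. Comparing the coefficients of $e^{\mathrm ik\tilde u_1}$ in $\sqrt k\,\tilde\mu_{kl}=A_kB_l\sqrt k\,\mu_{kl}$ gives
$$\tilde\gamma_1^+e^{\mathrm il\tilde x_1}=\kappa\gamma_1^+B_le^{\mathrm ilx_1}.$$
Since $B_0=1$, we get $B_l=e^{\mathrm il(\tilde x_1-x_1)}$. Since $B_1\ge0$, we get $B_l=1$. The uniform bound on $A$ now follows from Lemma 5.1(3). ∎

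*Proof of Proposition 3.1.* Cover $\mathcal M$ by finitely many neighbourhoods $\mathcal N_0$ from Lemma 5.5. Let $\mathcal O$ be the union of the sets $\mathcal N_0\times\mathcal N_0$. It is an open neighbourhood of the diagonal of $\mathcal M\times\mathcal M$.

We claim that, for large $D$, the equations $E_{kl}=0$ for $k\in\mathbb Z$, $|l|\le D$ force $(\omega,\tilde\omega)\in\mathcal O$. Otherwise, Lemma 5.6 and compactness give a pair outside $\mathcal O$ and a number $A_1\ge0$ such that
$$\tilde\mu_{0l}=\mu_{0l},\qquad\tilde\mu_{1l}=A_1\mu_{1l}\qquad\text{for all }l\in\mathbb Z.$$
Then $\tilde f=f$ and $\tilde fe^{\mathrm i\tilde m}=A_1fe^{\mathrm im}$. So $\tilde\omega=\omega$, a contradiction.

Fix such a $D$, larger than all the integers $D_0$ of the cover and than $2N+6\max_{\mathcal M}\deg V$. This choice does not involve $M$.

Now fix $M$. The set of quadruples $(\omega,\tilde\omega,A,B)$ allowed in the proposition is compact when sequences carry the product topology, and $\xi$ is lower semicontinuous on it. By the claim and Lemma 5.6, there is $\xi_0>0$ such that $\xi\le\xi_0$ forces $(\omega,\tilde\omega)\in\mathcal O$ and makes $\max_l|B_l-1|$ smaller than every $\delta_0$ of the cover.

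For $\xi\le\xi_0$, Lemma 5.5 gives (3), except for the $B_l$ with $D_0<|l|\le D$. (If $\xi=0$, apply it with arbitrarily small positive numbers.) For the remaining $l$, use
$$(B_l-1)A_k\mu_{kl}=(\tilde\mu_{kl}-A_k\mu_{kl})-E_{kl}$$
with $k$ chosen as in Lemma 5.1(4). After decreasing $\xi_0$, we have $|A_k|\ge1/2$ for this $k$. It remains to show that $\tilde\mu_{kl}-A_k\mu_{kl}=O(\xi)$.

For this we may assume that every $D_0$ was chosen at least $2N+6\max_{\mathcal M}\deg V$, since Lemma 5.4 holds for all large degrees. Lemma 5.7 below uses only (3) up to a degree of that size. Apply it with $D_0$ in place of $D$, with $h=0$ and $\phi=\langle k\rangle^{-\alpha}e^{\mathrm iku}$. This gives the required bound.

For $\xi>\xi_0$, (3) is trivial. ∎

### 5.3 Proof of Theorem 3.2

We first show that the low harmonics control all the others. We use two kinds of test functions $\phi(u)=\sum_k\phi_ke^{\mathrm iku}$ of class $C^r$.

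* $\Phi_0$ is the set of $\phi$ with $\sum_k|\phi_k|\langle k\rangle^\alpha\le1$.
* For $0<h\le1$, $\Phi_h$ is the set of $\phi$ supported in an arc of length $2h$ with $\|\phi^{(j)}\|_\infty\le h^{\alpha-1/2-j}$ for $0\le j\le r$. These satisfy $|\phi_k|\le Ch^{\alpha+1/2}(1+|k|h)^{-r}$.

For $0\le h\le1$, the set $\Phi_h$ is closed under conjugation. Uniformly in $h$,
$$\psi\,\Phi_h\subset C\|\psi\|_{C^r}\Phi_h,\qquad\sup_{\phi\in\Phi_h}\sum_k|\phi_k|\langle k\rangle^{\alpha-1/2}\le C. \tag{16}$$
For an array $T$, put
$$\|T\|_h=\sup\{|T(\phi(u)e^{\mathrm ilx})|:\phi\in\Phi_h,\ |l|\le D\}.$$
In the setting of Proposition 3.1, $\|E\|_0=\xi$.

**Lemma 5.7.** *Let $D\ge2N+6\max_{\mathcal M}\deg V$ and $\omega,\tilde\omega\in\mathcal M$. Let $A,B$ be normalized with $|A_k|\le M\langle k\rangle^\alpha$. Suppose that (3) holds for some $\xi\ge0$, for all $k$ and $|l|\le D$. Then, for $0\le h\le1$, $\phi\in\Phi_h$ and every $l\in\mathbb Z$,*
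$$|((A-1)\mu)(\phi V^6e^{\mathrm ilx})|\le C\langle l\rangle^3\xi, \tag{17}$$
$$|(\tilde\mu-A\mu)(\phi e^{\mathrm ilx})|\le C^{\langle l\rangle}(\xi+\|E\|_h). \tag{18}$$

*Proof.* The left side of (17) is $|\sum_k\phi_k(A_k-1)\mu_k(V^6e^{\mathrm ilx})|$. It is bounded using (3), Lemma 5.1(2) and (16).

For $|l|\le D$, we have $\tilde\mu-A\mu=E+A(B-1)\mu$ and $|A_k(B_l-1)\mu_{kl}|\le C\xi\langle k\rangle^{\alpha-1/2}$. This gives (18) for these $l$.

Now let $l>D$; negative $l$ follow by conjugation. By a partition of unity and (16), we may assume that $\phi$ is supported in the middle half of an arc of length $\ell$. Let $S$ and $\tilde S$ be given by (P) for $m$ and $\tilde m$ on this arc. Divide $e^{\mathrm ilx}$ by the monic polynomial $V^6S\tilde S$, whose degree is at most $D$:
$$e^{\mathrm ilx}=G_1+V^6S\tilde S\,G_2,\qquad\deg G_1<D,\quad\deg G_2\le l.$$
The division takes at most $l$ steps, so all coefficients have $C^r$ norm at most $C^{l}$.

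The term $\phi G_1$ is covered by the case $|l|\le D$ and (16). Both $\mu$ and $\tilde\mu$ vanish on $\phi V^6S\tilde SG_2$. On this function $\tilde\mu-A\mu$ therefore equals $-(A-1)\mu$, which is bounded by (17) and (16). ∎

*Proof of Theorem 3.2.* Put tildes on the model whose coefficients are assumed nonzero. Set $A_k=a_k/\tilde a_k$, and $B_l=b_l/\tilde b_l$ for $|l|\le D(0,R)$. Then $E=0$ by (2), and $A$ is bounded by Lemma 5.6.

Proposition 3.1 with $\alpha=0$ gives $m=\tilde m$ and $a=\tilde a$. By (18), $\mu_{kl}=\tilde\mu_{kl}$ for all $k,l$, so $f=\tilde f$. Finally, (2) and Lemma 5.1(4) give $b_l=\tilde b_l$ for every $l$. ∎

### 5.4 Proof of Theorem 3.3

We begin with a deterministic bias–variance bound.

**Lemma 5.8.** *In the setting of Proposition 3.1, suppose that both pairs lie in $\mathcal M(\beta,R)$, with $\beta\ge\beta_0$. If $\xi$ and $h>0$ are small enough, depending on $\delta$, then*
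$$\sup_{x\in\Omega_\delta(\tilde m)}d_c(m(x),\tilde m(x))^{1/2}\le C\Big(h^\beta+\frac{\xi+\|E\|_h}{h^{\alpha+1/2}}\Big).$$

*Proof.* Let $x_0\in\Omega_\delta(\tilde m)$ and $v=\tilde m(x_0)$. By (3) and compactness, $m$ and $\tilde m$ are arbitrarily close in $C^1$ when $\xi$ is small. So they have local inverses $y$ and $\tilde y$ on an arc of fixed length around $v$, with $\tilde y(v)=x_0$. These inverses are uniformly close to each other and have bounded derivatives up to order $\beta$.

Take $S$ and $\tilde S$ from (P) on an arc centred at $v$. For $u$ near $v$, define the following polynomials in $e^{\mathrm ix}$:
$$H=V^6\,\frac{S}{e^{\mathrm ix}-e^{\mathrm iy(u)}}\,\frac{\tilde S}{e^{\mathrm ix}-e^{\mathrm i\tilde y(u)}},\qquad G(x,u)=\big(e^{\mathrm ix}-e^{\mathrm iy(u)}\big)\frac{H(x,u)}{H(\tilde y(u),u)}.$$
We have $|H(\tilde y(u),u)|\ge c$. This follows from the derivative bound in (P), the closeness of $y$ and $\tilde y$, and the distance from $x_0$ to the zeros of $V$. Thus $G$ has degree at most $D$ and coefficients bounded in $C^r$.

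The polynomial $G$ is a multiple of $V^6$ and vanishes on the graph of $m$. It vanishes on every branch of the graph of $\tilde m$ except $\tilde y$. On that branch it equals
$$\varphi(u)=e^{\mathrm i\tilde y(u)}-e^{\mathrm iy(u)}.$$

Let $P(t)$ be the Taylor polynomial of degree $\beta-1$ of $t\mapsto\varphi(v+ht)$ at $0$, and let $\|P\|=\max_{[-1,1]}|P|$. Fix a nonzero smooth $\psi\ge0$ supported in $[-1,1]$, and put
$$F(x,u)=(\psi\overline P)\Big(\frac{u-v}h\Big)G(x,u).$$
Then
$$\tilde\mu(F)=h\int\psi(t)\overline{P(t)}\,\varphi(v+ht)\,\big(\tilde f(\tilde y)|\tilde y'|\big)(v+ht)\,dt.$$
The last factor is bounded above and below, and $|\varphi(v+ht)-P(t)|\le Ch^\beta$. By equivalence of norms on polynomials of degree less than $\beta$,
$$|\tilde\mu(F)|\ge ch\|P\|^2-Ch^{\beta+1}\|P\|.$$

On the other hand, $\mu(F)=0$, so
$$\tilde\mu(F)=(\tilde\mu-A\mu)(F)+((A-1)\mu)(F).$$
The first factor of $F$ belongs to $C\|P\|h^{1/2-\alpha}\Phi_h$. By (16), (17) and (18),
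$$|\tilde\mu(F)|\le C\|P\|h^{1/2-\alpha}(\xi+\|E\|_h).$$
These two inequalities bound $\|P\|$ by the right side of the lemma. Finally, $\tilde m(x_0)=m(y(v))$, so
$$d_c(m(x_0),\tilde m(x_0))^{1/2}\le C|x_0-y(v)|\le C|P(0)|.\qquad∎$$

**Lemma 5.9.** *Under Assumption 2.3, the true parameter satisfies (4) and (5) with probability at least $1-C/n$.*

*Proof.* By Hoeffding's inequality, each inequality in (4) fails with probability at most $4e^{-n\eta^2/4}$.

For (5), put $\varsigma^2=\sum_{k=0}^K|a_k|^{-2}$. The variable $e^{\mathrm ilZ}\sum_{k=0}^Ke^{\mathrm ik(\Theta-v)}/a_k$ is bounded by $\sqrt{K+1}\,\varsigma$. The density of $\Theta$ is at most $R$, so its second moment is at most $2\pi R\varsigma^2$, by Parseval's identity.

Apply Bernstein's inequality to the real and imaginary parts, noting that $\sqrt{K+1}\,\eta\to0$. For large $n$, the empirical mean deviates by $\eta\varsigma/2$ or more with probability at most
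$$4\exp\big(-n\eta^2/(104R)\big)\le4n^{-3}.$$
The supremum of a trigonometric polynomial of degree at most $\sqrt n$ is at most twice its maximum on a regular grid of $\lceil2\pi\sqrt n\rceil$ points. A union bound over the $O(n^2)$ choices of $K$, $l$ and grid point completes the proof. ∎

*Proof of Theorem 3.3.* The losses are bounded. So we may assume that $n$ is large and work on the event of Lemma 5.9. On this event a compatible candidate of order $\beta$ exists. The classes are nested, so $(\hat m,\hat f)\in\mathcal M(\beta,R)$.

Let $\tilde\omega$ be the true pair and $\omega=(\hat m,\hat f)$. For the purpose of the proof, set $\hat a_k=a_k$ for $|k|>n$. Let $\hat c_{kl}$ be the moments of the estimator, and put
$$A_k=\frac{\hat a_k}{a_k},\qquad B_l=\frac{\hat b_l}{b_l},\qquad Y_{kl}=\frac{c_{kl}-\hat c_{kl}}{a_k}\qquad(|l|\le D).$$
Proposition 3.1 applies with $M=\max(R,1/\underline b)$. Since $E_{kl}=Y_{kl}/b_l$, we have
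$$\xi\le C\|Y\|_0,\qquad\|E\|_h\le C(\|Y\|_0+\|Y\|_h). \tag{19}$$

*Step 1: proof of (7).* For $|k|\le n$, (4) gives $|Y_{kl}|\le2R\eta\langle k\rangle^\alpha$. For $|k|>n$, Lemma 5.1(3) gives $|Y_{kl}|\le Cn^{-1/2}$. Hence $\|Y\|_0\le C\eta$ and $\xi\le C\eta$. Now (7) follows from (3).

*Step 2: partial sums of $Y$.* Choose $h$ with $h^{\beta+\alpha+1/2}=\eta$, and let $K_1=\lfloor h^{-2}\rfloor\le\sqrt n$. Since $\eta h^{-2\alpha-6}\to0$, (3) gives
$$|A_k-1|\le\tfrac12\langle k\rangle^{-1/2}\qquad(|k|\le K_1).$$
In particular, $|\hat a_k|\ge|a_k|/2$ in this range. Decompose
$$Y_{kl}=\frac{c_{kl}-\bar c_{kl}}{a_k}+\frac{\bar c_{kl}-\hat c_{kl}}{\hat a_k}+(A_k-1)\frac{\bar c_{kl}-\hat c_{kl}}{\hat a_k}.$$
Use (5) for the first two terms and (4) for the third. This gives
$$\sup_v\Big|\sum_{k=0}^KY_{kl}e^{-\mathrm ikv}\Big|\le C\eta\langle K\rangle^{\alpha+1/2}\qquad(K\le K_1,\ |l|\le D). \tag{20}$$

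*Step 3: proof of (6).* Let $\phi\in\Phi_h$ be supported in $[v-h,v+h]$, and put $q_k=\phi_ke^{\mathrm ikv}$. Integration by parts gives
$$|q_k|\le Ch^{\alpha+1/2}(1+|k|h)^{-r},\qquad|q_{k+1}-q_k|\le Ch^{\alpha+3/2}(1+|k|h)^{-r}.$$
Summation by parts and (20) then give
$$\Big|\sum_{k=0}^{K_1}\phi_kY_{kl}\Big|\le C\eta h^{\alpha+3/2}\sum_{k\ge0}\frac{\langle k\rangle^{\alpha+1/2}}{(1+kh)^r}+C\eta(K_1h)^{\alpha+1/2-r}\le C\eta.$$
By Step 1, the terms with $k>K_1$ contribute at most $C\eta h^{-1/2}(K_1h)^{\alpha+1-r}\le C\eta$. Negative $k$ are handled by conjugation.

Thus $\|Y\|_h\le C\eta$, and $\|E\|_h\le C\eta$ by (19). Lemma 5.8 bounds the loss by $Ch^{2\beta}$, which is (6). ∎

### 5.5 Proof of Theorem 3.4

Put $\bar b_j=\sup_{\rho\in\mathcal T}(|b_j(\rho)|+|b_j'(\rho)|)$. Both families have the following two properties:
$$\inf_{\mathcal T}b_l>0\ \text{ for each }l,\qquad\sum_jt^{|j|}\,\bar b_j<\infty\ \text{ for each }t>0.$$
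For the wrapped normal law, this is clear from $b_j=\rho^{j^2}$. For the von Mises law, $b_j=I_j(\kappa)/I_0(\kappa)>0$, and $\kappa$ is a smooth function of $\rho$. The density and its derivative in $\kappa$ are holomorphic in $e^{\mathrm ix}\in\mathbb C\setminus\{0\}$, so Cauchy's estimates give the summability.

Lemma 5.9 holds unchanged for the rounded data. Define $A,B,Y$ as in Section 5.4, with the moments now given by (8). Proposition 3.1 and Lemma 5.7 apply, with constants that do not depend on $Q$. For $|l|\le D<Q/2$, (8) gives
$$s_lb_lE_{kl}=Y_{kl}-\sum_{j\equiv l\,(Q),\ j\ne l}s_j\Big[b_j(\tilde\mu_{kj}-A_k\mu_{kj})+(b_j-\hat b_j)A_k\mu_{kj}\Big].$$
Here $s_l\ge2/\pi$, $|s_j|\le1$, and every $j$ in the sum has $|j|\ge Q-D$. By (3) and Lemma 5.1(3),
$$|b_j-\hat b_j|\le\bar b_j|\rho-\hat\rho|\le\bar b_j|B_1-1|\le C\bar b_j\xi,\qquad|A_k\mu_{kj}|\le C\langle j\rangle\langle k\rangle^{\alpha-1/2}.$$
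Test the identity against $\phi\in\Phi_h$, and use (18) and (16). For $0\le h\le1$ we obtain
$$\|E\|_h\le C\|Y\|_h+\theta_Q\,(\xi+\|E\|_h),\qquad\theta_Q=\sum_{|j|\ge Q-D}C^{\langle j\rangle}\bar b_j.$$
All these norms are finite, because $|E_{kl}|\le C\langle k\rangle^\alpha$.

Choose $Q_0>2D$ such that $\theta_{Q_0}\le1/4$. For $Q\ge Q_0$, taking first $h=0$ and then a general $h$ gives (19). For $|k|>n$ we still have
$$|Y_{kl}|\le C\sum_j\bar b_j\langle j\rangle\langle k\rangle^{-1/2}\le Cn^{-1/2}.$$
Steps 1–3 of Section 5.4 now apply without change. ∎

### 5.6 Proofs of Theorems 3.5 and 3.6

On an arc where $m$ is injective and $m'\neq0$, the pair $(m,f)$ is described by the inverse branch $y(u)$ and the density $w(u)=f(y(u))|y'(u)|$. The corresponding part of the law of $(X,m(X))$ is $\delta_{y(u)}(dx)\,w(u)\,du$. Conversely, a small smooth compactly supported change of $(y,w)$ on finitely many branches defines a new pair, provided the total mass is preserved.

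*Proof of Theorem 3.5.* Let $(y,w)$ describe $(m_0,f_0)$ on a short arc $I\subset\Omega_{2\delta}(m_0)$. Let $\psi\ne0$ be smooth, supported in $(-1,1)$, and orthogonal to polynomials of degree less than $r$. Choose of order $1/h$ disjoint arcs $[v_j-h,v_j+h]$ inside $m_0(I)$.

Define $(m_j,f_j)$ by keeping $w$ and replacing $y$ with
$$y_j(u)=y(u)+\tau h^\beta\psi\big((u-v_j)/h\big).$$
For small $\tau$, these pairs lie in $\mathcal M(\beta,R)$ and satisfy $I\subset\Omega_\delta(m_j)$. The functions $m_0,m_1,\dots$ are $c\tau h^\beta$-separated in the uniform distance on $I$.

Let $p_j(z,\theta)$ be the density of an observation. Let $f_Z$ be the density of $Z$ under $p_0$, so that $p_0\ge cf_Z$. The $k$-th Fourier coefficient of $p_j-p_0$ in $\theta$ is $a_k\int e^{\mathrm iku}\Psi_z(u)\,du$, where
$$\Psi_z=\big[f_\varepsilon(z-y_j)-f_\varepsilon(z-y)\big]w.$$
Put $\Xi(z)=\max_{q\le r+1}\sup_{x\in\Omega}|f_\varepsilon^{(q)}(z-x)|$. Then $\int\Xi^2/f_Z<\infty$. On the circle this holds because $f_Z\ge1/R$. For normal errors on the line, the integrand has Gaussian tails.

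By Taylor's formula,
$$\Psi_z(u)=-\tau h^\beta\psi\big((u-v_j)/h\big)f_\varepsilon'(z-y(u))\,w(u)+\Psi_z^{(2)}(u),$$
with $\|\Psi^{(2)}_z\|_2^2\le C\tau^4h^{4\beta+1}\Xi(z)^2$. By the vanishing moments of $\psi$, the $k$-th coefficient of the first term is at most $C\tau h^{\beta+1}(h\langle k\rangle)^r\Xi(z)$. Use this bound for $|k|\le1/h$. Use Parseval's identity for $|k|>1/h$ and for $\Psi_z^{(2)}$. Since $\beta\ge\alpha$, we obtain
$$\sum_k|a_k|^2\Big|\int e^{\mathrm iku}\Psi_z(u)\,du\Big|^2\le C\tau^2h^{2\beta+2\alpha+1}\Xi(z)^2.$$
Therefore $\mathrm{KL}(p_j,p_0)\le\chi^2(p_j,p_0)\le C\tau^2h^{2\beta+2\alpha+1}$.

Take $h=(\log n/n)^{1/(2\beta+2\alpha+1)}$ and $\tau$ small. The divergences of the $n$-samples are then less than one tenth of the logarithm of the number of hypotheses. The multiple testing bound [16, Theorem 2.5] gives the result. ∎

*Proof of Theorem 3.6.* (1) Take $L+1$ branches $(y_q,w_q)$, $0\le q\le L$, above the regular value. Consider the $2L+1$ real trigonometric moments of degree at most $L$ of $\sum_qw_q\delta_{y_q}$. Their Jacobian with respect to $(w_0,\dots,w_L,y_1,\dots,y_L)$ is invertible. Indeed, a vector orthogonal to its range is a trigonometric polynomial of degree at most $L$ with a zero at $y_0$ and double zeros at $y_1,\dots,y_L$. Such a polynomial has $2L+1$ zeros, so it vanishes.

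Add a small smooth bump to $y_0(u)$. By the implicit function theorem, the other variables can be changed smoothly, on the same support, so that all these moments are preserved at every level $u$. The new pair has $\tilde m\ne m$, and $\tilde\mu_{kl}=\mu_{kl}$ for all $k$ and $|l|\le L$. By (2), the law of the data is unchanged.

(2) Let $L$ be a large odd integer, and let $T$ be uniform on $\mathbb S^1$. Define $(m_\pm,f_\pm)$ by
$$X=T\pm\tau L^{-\beta}\sin(LT),\qquad m_\pm(X)=T.$$
For small $\tau$, these pairs are in the stated class, and $m_+$ and $m_-$ are $cL^{-\beta}$-separated in the uniform distance. We have
$$\mu^\pm_{kl}=\frac1{2\pi}\int_{\mathbb S^1} e^{\mathrm i(k+l)u\pm\mathrm il\tau L^{-\beta}\sin Lu}\,du.$$
This vanishes unless $k+l=jL$ for an integer $j$. In that case, the substitution $u\mapsto u+\pi/L$ gives $\mu_{kl}^-=(-1)^j\mu_{kl}^+$. If also $|l|<L/2$, then $j$ is the integer $j(k)$ nearest to $k/L$.

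Take $a_k^+=(1+k^2)^{-1}$ and $a_k^-=(-1)^{j(k)}a_k^+$. The first sequence is that of a wrapped Laplace density, which is positive. The second defines an even function within $O(1/L)$ of that density. For large $L$ it is therefore also an admissible density.

The two models have the same $c_{kl}$ for all $k$ and $|l|<L/2$. So their densities differ uniformly by at most
$$C\sum_{|l|>L/2}|b_l|\le Ce^{-cL^2}.$$
Take $L$ of order $\sqrt{\log n}$, with a large enough constant. The total variation distance between the $n$-samples then tends to zero, and the two-point argument gives the bound $c(\log n)^{-\beta}$.

(3) Let $p=2(2L+1)^2+1$. Place $p$ disjoint rescaled copies $\psi_1,\dots,\psi_p$ of a smooth bump, of height one and width of order $1/p$, in an arc of $\Omega_{2\delta}(m_0)$. For $\theta\in\mathbb R^p$ with $\|\theta\|_\infty=1$, let
$$m_\theta=m_0+\tau p^{-\beta}\sum_q\theta_q\psi_q.$$
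For small $\tau$, $(m_\theta,f_0)\in\mathcal M(\beta,R)$.

The map $\theta\mapsto(\mu_{kl})_{|k|,|l|\le L}$ is continuous, from a sphere of dimension $p-1$ into $\mathbb R^{p-1}$. By the Borsuk–Ulam theorem, it takes the same value at some $\theta$ and $-\theta$. The two corresponding densities of the data differ by at most $Ce^{-cL^2}$, while $m_\theta$ and $m_{-\theta}$ are $cL^{-2\beta}$-separated on the arc. Taking $L$ of order $\sqrt{\log n}$ as before gives the bound $c(\log n)^{-2\beta}$. ∎
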